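\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\renewcommand{\AA}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Hem}{\mathrm{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pd}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Div}{div}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\numberwithin{equation}{section}

\title{An isoperimetric inequality for the treatment time in a diffuse interface model of tumor growth}
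\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which tumor of a given size can be treated fastest in the Cahn--Hilliard chemotherapy model of Garcke, Lam and Rocca. We assume that the nutrient starts at a constant vascular level, and that its supply rate is at least half the sum of the apoptosis rate and the maximal kill rate. For thin interfaces of bounded energy, and on time intervals too short for the tumor to fill the domain, we bound the minimal treatment time and the optimal cost (with healthy targets) from below by a spheroid model and from above by a well-mixed model. The errors in size and cost vanish with the interface thickness. The underlying comparison theorem fails for every smaller positive supply rate. In the limit of large domains the lower bound describes a hemisphere attached to the boundary, and only such a hemisphere under the full dose can attain the bound on the size. In large balls, as the surface tension tends to infinity, hemispheres do attain the lower bounds, and their optimal drug distributions become spatially constant on the tumor.
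\end{abstract}

\section{Introduction}

Phase field models represent a tumor by an order parameter that changes rapidly across a thin layer, and they leave the shape of the tumor to be determined by the equations \cite{GLSS}. The classical spheroid models \cite{ByrneChaplain,FriedmanReitich,Greenspan} prescribe the shape instead. Shape matters for therapy, because a compact tumor deprives its own interior of nutrient more effectively than a scattered one.

We quantify this effect for the chemotherapy model of Garcke, Lam and Rocca \cite{GLR}. Let $\Omega\subset\R^3$ be a bounded domain with $C^3$-boundary $\Gamma$, let $T>0$ and $Q:=\Omega\times(0,T)$. When the initial and the vascular nutrient concentrations both equal $1$, the model reads
\begin{subequations}\label{state}
\begin{alignat}{2}
\pd_t\varphi&=\Delta\mu+(\PP\sigma-\AA-\alpha u)h(\varphi)&&\quad\text{in }Q,\label{state:phi}\\
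\mu&=A\Psi'(\varphi)-B\Delta\varphi&&\quad\text{in }Q,\\
\pd_t\sigma&=\Delta\sigma-\CC\sigma h(\varphi)+\BB(1-\sigma)&&\quad\text{in }Q,\label{state:sigma}\\
\pd_\nu\varphi&=\pd_\nu\mu=\pd_\nu\sigma=0&&\quad\text{on }\Gamma\times(0,T),\\
\varphi(0)&=\varphi_0,\quad\sigma(0)=1&&\quad\text{in }\Omega.
\end{alignat}
\end{subequations}
The values $\varphi=1$ and $\varphi=-1$ stand for tumor and healthy tissue, where $h$ equals $1$ and $0$, respectively. Further, $\mu$ is the chemical potential and $\sigma$ is the nutrient. The constants $\PP,\AA,\CC,\BB,\alpha$ are the rates of proliferation, apoptosis, consumption, supply and drug-induced death. The drug concentration $u$ is chosen from
\[
\Uad:=\{u\in L^\infty(Q):0\le u\le1\text{ a.e. in }Q\}.
\]

The size of the tumor is $M(t):=\frac12\int_\Omega(1+\varphi(t))\dx$, and the least time in which it can be brought down to a value $\ell$ is
\[
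\TT(\ell):=\inf\{t\in[0,T]:M(t)\le\ell\text{ for some }u\in\Uad\},\qquad\inf\emptyset:=\infty.
\]
We also consider the objective functional of \cite{GLR}, with healthy tissue as the target:
\begin{equation}\label{cost}
\begin{aligned}
J_r(u,\tau):={}&\frac{\beta_Q}{2}\int_0^\tau\!\!\int_\Omega|1+\varphi|^2\dx\dt
+\frac1{2r}\int_{\tau-r}^\tau\!\int_\Omega\beta_\Omega|1+\varphi|^2+\beta_S(1+\varphi)\dx\dt\\
&+\frac{\beta_u}{2}\int_Q|u|^2\dx\dt+\beta_T\tau.
\end{aligned}
\end{equation}
Here $\tau\in[0,T]$ is the free treatment time, $\varphi(t):=\varphi_0$ for $t<0$, $r,\beta_u,\beta_T>0$ and $\beta_Q,\beta_\Omega,\beta_S\ge0$. Our question is the following.
\begin{center}
\emph{Among all tumors of a given size, which one can be treated fastest, and at the lowest cost?}
\end{center}

There are two obstacles to comparing different tumors. The Cahn--Hilliard equation has no comparison principle. Moreover, the feedback through the nutrient is negative: a tumor that is smaller now leaves more nutrient for its later growth. We show that sizes can nevertheless be compared if
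\begin{equation}\label{rates}
2\BB\ge\AA+\alpha.
\end{equation}
Under this condition our results are as follows.
\begin{enumerate}
\item For thin interfaces of bounded energy, and if $T$ is too short for the tumor to fill $\Omega$, both $\TT$ and $\min J_r$ lie between the corresponding values of a spheroid model and of a well-mixed model, up to small errors in $\ell$ and in the cost (Theorem \ref{thm:thin}). No symmetry of the tumor, the drug or the domain is assumed. The comparison theorem behind this result is false whenever $0<2\BB<\AA+\alpha$ (Theorem \ref{thm:comp}).
\item As the domain is dilated to infinity, the lower bound becomes the evolution of a hemisphere attached to the boundary. A tumor that attains the bound on the size at one positive time must, in the limit, have been such a hemisphere under the full dose up to that time (Theorem \ref{thm:large}).
\item In large balls, as the surface tension tends to infinity, hemispherical tumors attain the lower bounds. Their optimal controls converge, along subsequences, to controls that are spatially constant on the tumor and vanish elsewhere (Theorem \ref{thm:hemi}). In this regime, varying the dose within the tumor brings no gain. This supports the spatially constant doses that are regarded as the realistic ones in \cite{GLR}.
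\end{enumerate}

Existence and first order conditions for tumor control problems with a free treatment time were obtained in \cite{GLR}, and for related systems in \cite{CRW,Signori}. Sufficient optimality conditions for a fixed final time can be found in \cite{EbenbeckKnopf}. These works treat one initial tumor at a time, and we are not aware of an earlier comparison of optimal values across shapes.

Our estimate for the nutrient uses the symmetrization method of Talenti \cite{Talenti} in its parabolic form \cite{ALT,Bandle,MR}; see \cite{Mazari} for applications to optimal control. For absorbers prescribed in advance in the whole space, the principle that concentric balls absorb least is due to Peres and Sousi \cite{PeresSousi} and to Drewitz, Sousi and Sun \cite{DSS}. Here the absorber is an unknown that depends on what it has absorbed. We close this loop with a linear combination of biomass and nutrient, a device from the theory of the chemostat \cite{SmithWaltman}. We also need an energy bound that is uniform in the interface thickness. The bound of Riva and Rocca \cite{RivaRocca} for this type of source requires $h(1)=0$, so we derive what we need by refining an argument of Chen \cite{Chen}.

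The following questions are not settled here:
\begin{enumerate}
\item whether the lower bound is attained at a fixed surface tension;
\item whether the upper bound is attained by tumors with thin interfaces;
\item whether \eqref{rates} can be weakened for thin interfaces (our counterexamples are spatially constant).
\end{enumerate}

\paragraph{Plan of the paper.} Section \ref{sec:main} contains the assumptions, the reduced models and the main results. We prove the comparison theorem in Section \ref{sec:comp} and apply it to thin interfaces in Section \ref{sec:thin}. Section \ref{sec:large} deals with large domains and the case of equality, and Section \ref{sec:hemi} with the optimal treatment of a hemisphere.

\section{General assumptions and main results}\label{sec:main}

\paragraph{Notation.} We write $\Ball_R(y)$ for open balls, $\Ball_R:=\Ball_R(0)$, $\R^3_+:=\{x_3>0\}$ and $\Ball_R^+:=\Ball_R\cap\R^3_+$. The mean value of a function $z$ is $\bar z$, its positive part is $z^+$, and $\Per(F;\Omega)$ is the perimeter of $F$ relative to $\Omega$. We set $\kappa:=(18\pi)^{1/3}$. For a solution of \eqref{state} we use the nutrient deficit $w:=1-\sigma$ and
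\[
V(t):=\int_\Omega h(\varphi)\dx,\qquad K(t):=\int_\Omega u\,h(\varphi)\dx,\qquad D(t):=\int_\Omega w\dx.
\]

\begin{assump}\label{ass:main}\
\begin{itemize}
\item[$(\mathrm{A1})$] $\varphi_0\in H^3(\Omega)$, $\pd_\nu\varphi_0=0$ on $\Gamma$, and $v:=M(0)>0$.
\item[$(\mathrm{A2})$] $\Psi(s)=\frac14(1-s^2)^2$. The function $h\in C^2(\R;[0,1])$ is Lipschitz, with $h(-1)=0$ and $h(1)=1$. The constants $A,B,\PP,\BB,\CC,\alpha$ are positive and $\AA\ge0$.
\item[$(\mathrm{A3})$] The rates satisfy \eqref{rates}.
\end{itemize}
\end{assump}

\paragraph{Useful preliminaries.} Under (A1) and (A2), by \cite[Theorems 2.1 and 2.2]{GLR}, each $u\in\Uad$ gives a unique solution of \eqref{state} with
\[
\varphi\in L^\infty(0,T;H^2)\cap L^2(0,T;H^3)\cap H^1(0,T;L^2),\quad\mu,\sigma\in L^2(0,T;H^2),\quad\pd_t\sigma\in L^2(Q)
\]
and $0\le\sigma\le1$. Two controls satisfy
\begin{equation}\label{ctsdep}
\norm{\varphi_1(t)-\varphi_2(t)}_{L^2}^2\le C\int_0^t\norm{u_1-u_2}_{L^2}^2\dt'
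\end{equation}
with $C$ independent of $u_1,u_2$, and $J_r$ has a minimizer in $\Uad\times[0,T]$.

The isoperimetric inequality states that $\Per(F;\R^3)\ge2^{1/3}\kappa|F|^{2/3}$ if $|F|<\infty$. By reflection, $\Per(F;\R^3_+)\ge\kappa|F|^{2/3}$ for $F\subset\R^3_+$, with equality only for half-balls centered on $\pd\R^3_+$. We refer to \cite{Maggi} for these and the other standard facts on perimeters that we use.

For the Neumann heat semigroup on $\Omega$, all $t>0$ and $j=1,2$, we have
\begin{equation}\label{heat}
\norm{\nabla^je^{t\Delta}z}_{L^\infty}\le Ct^{-j/2}\norm{z}_{L^\infty},\qquad
\norm{e^{t\Delta}z-\bar z}_{L^\infty}\le Ct^{-3/2}\norm{z}_{L^1}.
\end{equation}
These follow from the local maximum and Schauder estimates \cite[Chapters IV and VI]{Lieberman} for $t\le1$, and from the spectral gap for $t\ge1$. The constants in \eqref{heat}, and in the inequality $\norm{z-\bar z}_{L^6}\le C\norm{\nabla z}_{L^2}$, do not change when $\Omega$ is dilated.

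\paragraph{The reduced models.} A \emph{dose} is a measurable function $c:[0,T]\to[0,1]$, and we set $a_c:=\frac12(\AA+\alpha c)$. The index $1$ refers to the full dose $c\equiv1$. For $\theta>0$ and $\rho\in(0,\infty]$, the \emph{spheroid model} is
\begin{equation}\label{spheroid}
\begin{aligned}
\pd_tw^\flat-\Delta w^\flat+\BB w^\flat&=\CC(1-w^\flat)\one_{\Ball_{R(t)}}\quad\text{in }\Ball_\rho\times(0,T),\\
(V^\flat)'&=\frac{\PP\theta}{2}\int_{\Ball_{R(t)}\cap\Ball_\rho}(1-w^\flat)\dx-a_cV^\flat,\qquad V^\flat=\theta|\Ball_{R(t)}|,
\end{aligned}
\end{equation}
with $w^\flat(0)=0$, $V^\flat(0)=v$, and a homogeneous Neumann condition if $\rho<\infty$. It describes the fraction $\theta$ of a spherical tumor. The case $(\theta,\rho)=(\frac12,\infty)$ is a hemisphere attached to a flat wall, and for it we use the superscript $\Hem$ in place of $\flat$. The \emph{well-mixed model} is
\begin{equation}\label{mixed}
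(w^\sharp)'+\BB w^\sharp=\CC(1-w^\sharp)\frac{V^\sharp}{|\Omega|},\qquad
(V^\sharp)'=\frac\PP2(1-w^\sharp)V^\sharp-a_cV^\sharp,
\end{equation}
with $w^\sharp(0)=0$ and $V^\sharp(0)=v$. For $\star\in\{\flat,\Hem,\sharp\}$ we write $V_c^\star$ for the size under the dose $c$, extended by $v$ to $t<0$, and we define
\begin{align*}
\TT^\star(\ell)&:=\inf\{t\in[0,T]:V_1^\star(t)\le\ell\},\\
j^\star(c,\tau)&:=2\beta_Q\int_0^\tau V_c^\star\dt+\frac{2\beta_\Omega+\beta_S}{r}\int_{\tau-r}^\tau V_c^\star\dt+\frac{\beta_u}{2}\int_0^Tc^2V_c^\star\dt+\beta_T\tau.
\end{align*}
We call $(\theta,\rho)$ \emph{admissible} for $\Omega$ if $s_0:=\theta|\Ball_\rho|<|\Omega|$ and
\begin{equation}\label{admissible}
\Per(F;\Omega)\ge I(|F|)\quad\text{for all }F\subset\Omega\text{ with }|F|\le s_0,\qquad I(s):=(36\pi\theta)^{1/3}s^{2/3}.
\end{equation}
By the relative isoperimetric inequality, there is an admissible pair for every value $s_0\in(0,|\Omega|)$.

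\begin{thm}[Comparison of tumor sizes]\label{thm:comp}
Let Assumption \ref{ass:main} hold and let $(\theta,\rho)$ be admissible. There is a constant $C$, depending only on $\PP,\AA,\BB,\CC,\alpha$ and $T$, such that for all $u\in\Uad$, all doses $c$ and all $t\in[0,T]$,
\begin{align}
V_c^\flat(t)-M(t)&\le C\int_0^t|M-V|+(K-cV)^+\dt',\label{lower}\\
M(t)-V_c^\sharp(t)&\le C\int_0^t|M-V|+(cV-K)^+\dt'.\label{upper}
\end{align}
Conversely, let $\AA\ge0$ and $\alpha,\BB>0$ violate \eqref{rates}. Then, for each of the two inequalities, the remaining data can be chosen subject to $(\mathrm{A1})$, $(\mathrm{A2})$ and admissibility so that the left-hand side is positive and the integral vanishes.
\end{thm}

The quantities $M$ and $V$ are two measures of size, and they nearly coincide when the interface is thin. To make this precise, let
\[
g:=\sqrt{2\Psi},\quad c_\Psi:=\int_{-1}^1g\dd s,\quad
e(\phi):=\frac1{c_\Psi}\Big(\frac\eps2|\nabla\phi|^2+\frac1\eps\Psi(\phi)\Big),\quad E(\phi):=\int_\Omega e(\phi)\dx.
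\]
The energy $E$ is the usual approximation of the perimeter \cite{Modica}.

\begin{assump}\label{ass:thin}
We have $\Omega=L\widehat\Omega$ with $L\ge1$, and
\[
A=\gamma/\eps,\qquad B=\gamma\eps,\qquad\gamma\ge\gamma_0>0,\qquad E(\varphi_0)\le E_0,\qquad ve^{\PP T/2}<|\widehat\Omega|.
\]
The domain $\widehat\Omega$, the function $h$, the rates, the weights in \eqref{cost} and the numbers $T,r,v,E_0,\gamma_0$ are fixed. Only $L$, the thickness $\eps$, the surface tension $\gamma$ and $\varphi_0$ may vary. We set $\omega:=(\eps|\Omega|)^{1/2}$.
\end{assump}

\begin{thm}[Bounds for the treatment time and the cost]\label{thm:thin}
Under Assumptions \ref{ass:main} and \ref{ass:thin}, there are $\omega_0,C>0$, depending only on the fixed data, such that the following holds if $\omega\le\omega_0$ and $(\theta,\rho)$ is admissible. On $[0,T]$ we have $M\ge V_1^\flat-C\omega$ for every $u\in\Uad$, and $M\le V_1^\sharp+C\omega$ for $u\equiv1$. Moreover,
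\begin{gather}
\TT^\flat(\ell+C\omega)\le\TT(\ell)\le\TT^\sharp(\ell-C\omega)\quad\text{for all }\ell,\label{timebounds}\\
\inf j^\flat-C\omega\le\min J_r\le\inf j^\sharp+C\omega.\label{costbounds}
\end{gather}
\end{thm}

The next two theorems concern sequences of data $(L_n,\eps_n,\gamma_n,\varphi_{0,n})$ with
\begin{equation}\label{regime}
L_n\to\infty,\qquad\eps_nL_n^3\to0.
\end{equation}
All associated quantities carry the index $n$.

\begin{thm}[Isoperimetric inequality and the case of equality]\label{thm:large}
Let Assumptions \ref{ass:main} and \ref{ass:thin} and \eqref{regime} hold, and let $u_n$ be arbitrary admissible controls.
\begin{itemize}
\item[(i)] We have $\liminf_n\min_{[0,T]}(M_n-V_1^\Hem)\ge0$, and
\[
\liminf_n\TT_n(\ell)\ge\TT^\Hem(\ell)\quad\text{for all }\ell,\qquad\liminf_n\min J_{r,n}\ge\inf j^\Hem.
\]
\item[(ii)] Suppose that $M_n(t_0)\to V_1^\Hem(t_0)$ for some $t_0\in(0,T]$, and define $R(t)$ by $|\Ball^+_{R(t)}|=V_1^\Hem(t)$. Then
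\[
\int_0^{t_0}\inf_{y\in\pd\Omega_n}\norm{h(\varphi_n(t))-\one_{\Ball_{R(t)}(y)}}_{L^1(\Omega_n)}\dt
+\int_0^{t_0}\!\!\int_{\Omega_n}(1-u_n)h(\varphi_n)\dx\dt\to0.
\]
\end{itemize}
\end{thm}

\begin{thm}[Optimal treatment of a hemisphere]\label{thm:hemi}
In the setting of Theorem \ref{thm:large}, suppose that $\Omega_n=\Ball_{l_n}(l_ne_3)$ are balls and that $\gamma_n\to\infty$. Let $\varphi_{0,n}$ be invariant under rotations about the $x_3$-axis, with
\begin{equation}\label{prepared}
E(\varphi_{0,n})\to\kappa v^{2/3},\qquad\norm{\tfrac12(1+\varphi_{0,n})-\one_{\Ball_{R_0}}}_{L^1(\Omega_n)}\to0,\qquad|\Ball_{R_0}^+|=v.
\end{equation}
\begin{itemize}
\item[(i)] For every dose $c$, the controls $u_n=c$ give $M_n\to V_c^\Hem$ uniformly on $[0,T]$. At every continuity point $\ell$ of the monotone function $\TT^\Hem$ we have $\TT_n(\ell)\to\TT^\Hem(\ell)$, and the full dose achieves this limit.
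\item[(ii)] We have $\min J_{r,n}\to\inf j^\Hem$. If $(u_n,\tau_n)$ minimizes $J_{r,n}$, then every subsequence has a further subsequence along which
\[
\tau_n\to\tau_*,\qquad\norm{u_n-c_*h(\varphi_n)}_{L^2(Q_n)}\to0
\]
for some minimizer $(c_*,\tau_*)$ of $j^\Hem$.
\end{itemize}
\end{thm}

\begin{remark}
In (ii) the minimization runs over all admissible controls, without any symmetry. Initial data satisfying \eqref{prepared} exist whenever $\eps_n\to0$ fast enough. To construct them, take Modica's mass-preserving recovery sequence \cite{Modica} for the intersection of $\Omega_n$ with a ball centered at the origin, of volume $v$, and apply the Neumann heat semigroup for a short time.
\end{remark}

\section{Comparison results for the state equations}\label{sec:comp}

\subsection{Auxiliary problems}

For a given continuous $V^\flat\ge0$, the first equation of \eqref{spheroid} is linear. Its unique solution in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$ is radial and integrable in space, and $0\le w^\flat\le1$. By $L^1$-contraction, two such solutions satisfy
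\[
\theta\norm{w^\flat(t)-\tilde w^\flat(t)}_{L^1}\le\CC\int_0^t|V^\flat-\tilde V^\flat|\dt'.
\]
Hence Picard iteration in the second equation yields a unique solution of \eqref{spheroid}. System \eqref{mixed} is an ODE. In both models the size is Lipschitz in time and lies between $ve^{-a_1t}$ and $ve^{\PP t/2}$.

\subsection{Estimates for the nutrient}

Let $w^*(\cdot,t)$ be the decreasing rearrangement of $w(t)$ on $(0,|\Omega|)$. A \emph{top set} at time $t$ is a set $G$ with $\{w(t)>k\}\subset G\subset\{w(t)\ge k\}$ for some $k$. We define
\begin{equation}\label{Y}
Y(s,t):=\int_s^{|\Omega|}w^*(s',t)\dd s'=\min_{|G|=s}\int_{\Omega\setminus G}w(t)\dx,
\end{equation}
where the minimum is attained by the top sets of measure $s$. In particular $Y(0,t)=D(t)$. For such a top set $G$ we put
\[
\Phi(s,t):=-\int_G\Delta w\dx=\int_{\Omega\setminus G}\Delta w\dx.
\]
Since $\Delta w=0$ a.e.\ on each level set of $w$, this does not depend on the choice of $G$. It is continuous in $s$, because top sets can be chosen nested. Finally, for $s\in[0,s_0]$, $z\ge0$ and $\hat z:=\max\{s,\min\{z,s_0\}\}$, let
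\[
U[Y](s,z):=\hat z-s-Y(s)+Y(\hat z)=\int_s^{\hat z}(1-w^*)\dd s'.
\]
This function is nondecreasing and $1$-Lipschitz in $z$.

\begin{lemma}\label{lem:talenti}
Let $(\theta,\rho)$ be admissible. For a.e.\ $t$ the following holds.
\begin{itemize}
\item[(a)] For every top set $G$ of measure $s\in[0,s_0]$,
\[
\int_{\Omega\setminus G}\pd_tw\dx\ge\Phi(s)-\BB Y(s)+\CC\,U[Y](s,V).
\]
\item[(b)] The function $w^*$ is locally Lipschitz in $(0,s_0)$, and $\Phi\ge I^2\pd_s^2Y$ a.e.\ there. If $\Per(F;\Omega)\ge\iota I(|F|)$ for all sets $F=\{w>k\}$ whose measure lies in some open subinterval, then $\Phi\ge\iota^2I^2\pd_s^2Y$ a.e.\ in that subinterval.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\tilde h:=\one_G+h(\varphi)\one_{\Omega\setminus G}$ takes values in $[0,1]$, and its integral is at least $\max\{s,V\}\ge\hat V$. As $\sigma\ge0$, the bathtub principle gives $\int_\Omega\tilde h\sigma\dx\ge\int_0^{\hat V}(1-w^*)\dd s'$. Subtracting $\int_G\sigma\dx=\int_0^s(1-w^*)\dd s'$, we get $\int_{\Omega\setminus G}h(\varphi)\sigma\dx\ge U[Y](s,V)$. It remains to integrate $\pd_tw=\Delta w-\BB w+\CC h(\varphi)\sigma$ over $\Omega\setminus G$.

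(b) For $k_2<k_1$, testing $-\Delta w$ with a truncation of $w$ gives
\[
\int_{\{k_2<w<k_1\}}|\nabla w|^2\dx=\int_{k_2}^{k_1}\Phi(|\{w>k\}|)\dd k.
\]
Dividing by $k_1-k_2$ and letting $k_1\downarrow k_2$ shows that $\Phi\ge0$. Now let $0<s_1<s_2<s_0$ and $k_i:=w^*(s_i)$. Then $|\{k_2<w<k_1\}|\le s_2-s_1$, and $|\{w>k\}|\in[s_1,s_2]$ for $k\in(k_2,k_1)$. By \eqref{admissible}, the coarea formula and the Cauchy--Schwarz inequality,
\[
I(s_1)^2(k_1-k_2)^2\le\Big(\int_{\{k_2<w<k_1\}}|\nabla w|\dx\Big)^2\le(s_2-s_1)(k_1-k_2)\max_{[s_1,s_2]}\Phi.
\]
This proves the Lipschitz bound. Letting $s_2\downarrow s_1$ and using $\pd_s^2Y=-\pd_sw^*$ gives $\Phi\ge I^2\pd_s^2Y$. The same argument applies with $\iota I$ in place of $I$.
\end{proof}

For the spheroid model we set $Y^\flat(s,t):=\theta\int_{\Ball_\rho\setminus\Ball_R}w^\flat(t)\dx$, where $R$ is determined by $\theta|\Ball_R|=s$. Note that $\mathrm ds/\mathrm dR=4\pi\theta R^2=I(s)$. Radial $H^2$-functions are $C^1$ away from the origin, so for a.e.\ $t$ we have $Y^\flat(\cdot,t)\in C^2(0,s_0)$ and
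\begin{equation}\label{Yflat}
\pd_tY^\flat=I^2\pd_s^2Y^\flat-\BB Y^\flat+\CC\,U[Y^\flat](s,V^\flat).
\end{equation}
At $s=0$ the equation holds without the first term on the right. We write $D^\flat:=Y^\flat(0,\cdot)$ and $D^\sharp:=|\Omega|w^\sharp$.

\begin{lemma}\label{lem:nutrient}
Let $(\theta,\rho)$ be admissible. For all $t\in[0,T]$ and $s\in[0,s_0]$,
\[
(Y^\flat-Y)(s,t)\le\CC\int_0^t(V^\flat-V)^+\dt',\qquad(D-D^\sharp)(t)\le\CC\int_0^t(V-V^\sharp)^+\dt'.
\]
\end{lemma}

\begin{proof}
\textbf{First estimate.} The function $W(t):=\max_{[0,s_0]}(Y^\flat-Y)(\cdot,t)$ is absolutely continuous, and $W(0)=0$. For a.e.\ $t$, the maps $W$, $w$ and $w^\flat$ are differentiable (the latter two in $L^2$), and Lemma \ref{lem:talenti} and \eqref{Yflat} hold. Fix such a time with $W(t)>0$. Choose a maximum point $s$ and a top set $G$ of measure $s$. Since $Y^\flat(s_0)=0$, we have $s<s_0$.

By \eqref{Y}, the function $t'\mapsto Y^\flat(s,t')-\int_{\Omega\setminus G}w(t')\dx$ touches $W$ from below at $t$, so the two have the same derivative there. If $s>0$, then $\Phi(s)\ge I(s)^2\pd_s^2Y^\flat(s)$. Otherwise, by continuity and Lemma \ref{lem:talenti}(b), the function $Y^\flat-Y$ would be strictly convex near its maximum point. If $s=0$, both terms are absent. In either case,
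\[
W'\le-\BB W+\CC\big(U[Y^\flat](s,V^\flat)-U[Y](s,V^\flat)\big)+\CC(V^\flat-V)^+.
\]
With $z=V^\flat$, the bracket equals $(Y^\flat-Y)(\hat z)-W\le0$. Integration gives the first claim.

\textbf{Second estimate.} The weak comparison principle gives $\sigma\ge e^{-\CC t}$. Let $\tilde\sigma:=\exp(\overline{\log\sigma})$. By Jensen's inequality, $\tilde\sigma\le\bar\sigma\le1$ and $\overline{\sigma^{-1}}\ge\tilde\sigma^{-1}$. Testing \eqref{state:sigma} with $\sigma^{-1}$ and dropping the nonnegative gradient term, we obtain
\[
\tilde\sigma'\ge\BB(1-\tilde\sigma)-\CC\tilde\sigma V/|\Omega|.
\]
Thus $y:=|\Omega|(1-w^\sharp-\tilde\sigma)$ satisfies $y(0)=0$ and $y'\le-(\BB+\CC V^\sharp/|\Omega|)y+\CC(V-V^\sharp)^+$. Since $D-D^\sharp\le y$, the second claim follows.
\end{proof}

\subsection{Comparison of the sizes}

We prove \eqref{lower} and \eqref{upper}. Integrating \eqref{state:phi} and \eqref{state:sigma} over $\Omega$ gives
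\begin{equation}\label{balances}
M'=\frac\PP2\int_\Omega h(\varphi)\sigma\dx-\frac\AA2V-\frac\alpha2K,\qquad D'+\BB D=\CC\int_\Omega h(\varphi)\sigma\dx.
\end{equation}
The instantaneous uptake $\int_\Omega h(\varphi)\sigma\dx$ is not controlled by Lemma \ref{lem:nutrient}, so we eliminate it. With $\lambda:=\PP/(2\CC)$ and $N:=M-\lambda D$,
\begin{equation}\label{N}
N'=-a_cN+\lambda(\BB-a_c)D+a_c(M-V)-\frac\alpha2(K-cV).
\end{equation}
In each reduced model, $N^\star:=V^\star-\lambda D^\star$ satisfies \eqref{N} without the last two terms. By \eqref{rates}, the coefficient $\BB-a_c$ is nonnegative.

Let $X:=(N^\flat-N)^++\lambda(D^\flat-D)^+$, so that $V^\flat-M\le X$. From \eqref{N} and Lemma \ref{lem:nutrient} we infer
\begin{align*}
(N^\flat-N)^+(t)&\le\int_0^t\BB X+a_1|M-V|+\frac\alpha2(K-cV)^+\dt',\\
\lambda(D^\flat-D)^+(t)&\le\frac\PP2\int_0^tX+|M-V|\dt'.
\end{align*}
Adding these and applying Gronwall's inequality proves \eqref{lower}. The same computation with $X:=(N-N^\sharp)^++\lambda(D-D^\sharp)^+$ proves \eqref{upper}.

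\subsection{Necessity of the condition on the rates}

Suppose that $a:=a_1>\BB>0$, and choose $\PP=4a$. In the variables $x=\CC V^\sharp/|\Omega|$ and $y=1-w^\sharp$, system \eqref{mixed} becomes
\begin{equation}\label{chemostat}
x'=(2ay-a_c)x,\qquad y'=\BB(1-y)-xy,
\end{equation}
and we take $x(0)=y(0)=1$. For $c=1$, the function $x-\BB\log x+a(2y-\log y)$ has time derivative $-a\BB(2y-1)^2/y$. By LaSalle's principle, every positive solution tends to $(\BB,\frac12)$. The Jacobian at this point has the non-real eigenvalues $-\BB\pm i\sqrt{\BB(a-\BB)}$.

Let $(x_i,y_i)$ correspond to $c_1\equiv1$ and $c_2=\one_{(t_1,\infty)}$, with $t_1>0$ so small that the two states differ at time $t_1$. For $t>t_1$ their difference is a nonzero solution of a linear system whose matrix converges to the Jacobian. Its angular velocity is therefore eventually bounded away from zero, and we can fix $T$ with $x_1(T)>x_2(T)$.

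Choose $\CC$ so large that $\varphi_i:=2x_i/\CC-1$ takes values in a compact subinterval of $(-1,1)$ on $[0,T]$. Choose $h$ with $h(s)=\frac12(1+s)$ on that subinterval. Then $(\varphi_i,y_i)$ is a spatially constant solution of \eqref{state} with $u=c_i$ and $M=V$. For $u=c_1$ and $c=c_2$, the integral in \eqref{upper} vanishes, while the left-hand side is positive at $T$.

For \eqref{lower} we take $u=c_2$ and $c=c_1$, so that the integral vanishes again. Fix a domain $\widehat\Omega$ and an admissible pair $(\theta,\rho)$ with $s_0=(1-\eta)|\widehat\Omega|$. Then $(\theta,L\rho)$ is admissible for $\Omega=L\widehat\Omega$. Testing \eqref{spheroid} with $w^\flat$ and using Poincar\'e's inequality shows that the space-time average of $|w^\flat-\overline{w^\flat}|^2$ is $O(L^2)$ as $L\to0$. Hence, as long as $V^\flat\le s_0$, the pair $(\CC V^\flat/|\Omega|,1-\overline{w^\flat})$ solves \eqref{chemostat} up to errors that vanish in $L^1(0,T)$ when first $L\to0$ and then $\eta\to0$. As $\max x_1<\CC$, this pair converges uniformly to $(x_1,y_1)$. Thus $V^\flat(T)>M(T)$ for suitable $\eta$ and $L$, which completes the proof of Theorem \ref{thm:comp}. \qed

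\section{Bounds for thin interfaces}\label{sec:thin}

From now on Assumptions \ref{ass:main} and \ref{ass:thin} hold, and constants $C$ depend only on the fixed data. We set $m_-:=\frac12ve^{-a_1T}$ and fix $m_+\in(ve^{\PP T/2},|\widehat\Omega|)$.

\subsection{A uniform energy estimate}

To a function $\phi\in H^3(\Omega)$ with $\pd_\nu\phi=0$ we associate
\begin{gather*}
\psi:=\frac{1+\phi}{2},\qquad\chi:=\frac1{c_\Psi}\int_{-\infty}^\phi g\one_{(-1,1)}\dd s,\\
f:=\frac2{c_\Psi}\Big(\frac1\eps\Psi'(\phi)-\eps\Delta\phi\Big),\qquad\mathbf T:=e(\phi)\mathrm{Id}-\frac\eps{c_\Psi}\nabla\phi\otimes\nabla\phi.
\end{gather*}
Then $0\le\chi\le1$, $|\nabla\chi|\le e(\phi)$ and $|\mathbf T|\le Ce(\phi)$. Any two of the functions $\psi,\psi^2,\chi,\chi^2,h(\phi),h(\phi)^2$ differ pointwise by at most $C|1-\phi^2|$. Their difference $z$ therefore satisfies
\begin{equation}\label{close}
\norm z_{L^1}\le|\Omega|^{1/2}\norm z_{L^2}\le C\omega E(\phi)^{1/2}.
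\end{equation}
Moreover, $\Div\mathbf T=f\nabla\psi$. For every $\xi\in C^1(\overline\Omega;\R^3)$ tangent to $\Gamma$, integration by parts gives
\begin{equation}\label{stress}
\bar f\int_\Omega\psi\Div\xi\dx=\int_\Omega\mathbf T:\nabla\xi\dx-\int_\Omega\psi\big((f-\bar f)\Div\xi+\nabla f\cdot\xi\big)\dx.
\end{equation}
If $\int_\Omega\psi\dx\le m_+$ and $\omega^2E(\phi)\le1$, then $\psi$ is bounded in $L^1\cap L^2$ by \eqref{close}. The last integral in \eqref{stress} is then at most $C(\norm\xi_{L^\infty}+\norm{\Div\xi}_{L^\infty})\norm{\nabla f}_{L^2}$ in modulus.

\begin{lemma}\label{lem:mean}
There is $\eta_*\in(0,1]$ such that, if $\int_\Omega\psi\dx\in[m_-,m_+]$ and $\omega^2E\le\eta_*$ with $E=E(\phi)$, then
\[
|\bar f|\le C\big(E\log(2+E)+\norm{\nabla f}_{L^2}\big).
\]
\end{lemma}

\begin{proof}
For $0<t_1<t_2$ let $\xi:=-\int_{t_1}^{t_2}\nabla e^{t\Delta}\chi\dt$. This field is tangent to $\Gamma$, and $\Div\xi=e^{t_1\Delta}\chi-e^{t_2\Delta}\chi$. By \eqref{heat},
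\[
|\Div\xi|\le1,\qquad|\xi|\le Ct_2^{1/2},\qquad|\nabla\xi|\le C\log(t_2/t_1),
\]
and
\[
\int_\Omega\chi(\chi-e^{t_1\Delta}\chi)\dx=\int_0^{t_1}\!\!\int_\Omega\nabla\chi\cdot\nabla e^{t\Delta}\chi\dx\dt\le Ct_1^{1/2}E.
\]
Together with \eqref{close} and the second estimate in \eqref{heat}, this yields
\begin{align*}
\int_\Omega\psi\Div\xi\dx&\ge\int_\Omega\chi(\chi-\bar\chi)\dx-C\big(\eta_*^{1/2}+t_1^{1/2}E+t_2^{-3/2}\big)\\
&\ge m_-\big(1-m_+/|\widehat\Omega|\big)-C\big(\eta_*^{1/2}+t_1^{1/2}E+t_2^{-3/2}\big).
\end{align*}
Take $t_1=\eta_*(2+E)^{-2}$ and $t_2=1/\eta_*$. For small fixed $\eta_*$ the right-hand side is bounded below by a positive constant, and \eqref{stress} gives the claim.
\end{proof}

Along a solution we have $f=2\mu/(c_\Psi\gamma)$. With $S:=\frac12(\PP\sigma-\AA-\alpha u)h(\varphi)$, testing \eqref{state:phi} with $f/2$ gives
\begin{equation}\label{energy}
\frac{\mathrm d}{\mathrm dt}E(\varphi)+\frac{c_\Psi\gamma}{4}\norm{\nabla f}_{L^2}^2=\int_\Omega S(f-\bar f)\dx+\bar fM',\qquad M'=\int_\Omega S\dx.
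\end{equation}
Consider the largest initial interval on which $M\in[m_-,m_+]$ and $\omega^2E\le\eta_*$. There $V\le C$, so $S$ is bounded in $L^1\cap L^\infty$. The right-hand side of \eqref{energy} is thus at most $C(\norm{\nabla f}_{L^2}+|\bar f|)$. By Lemma \ref{lem:mean}, Young's inequality and $\gamma\ge\gamma_0$,
\[
E'\le C(2+E)\log(2+E),
\]
and hence $E\le C$ on this interval. Then \eqref{close} gives $|M-V|\le C\omega$. Since $-a_1V\le M'\le\frac\PP2V$, it follows that $ve^{-a_1T}-C\omega\le M\le ve^{\PP T/2}+C\omega$. For small $\omega$, the conditions defining the interval therefore hold strictly, and the interval is $[0,T]$. We have shown that, for all $u\in\Uad$,
\begin{equation}\label{uniform}
E(\varphi)\le C,\qquad m_-\le M\le m_+,\qquad|M-V|\le C\omega\qquad\text{on }[0,T].
\end{equation}

\subsection{Proof of Theorem \ref{thm:thin}}

We always have $K\le V$, with equality for $u\equiv1$. The bounds on $M$ follow from Theorem \ref{thm:comp} with $c\equiv1$ and \eqref{uniform}. They imply \eqref{timebounds}.

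\paragraph{Lower bound for the cost.} For $u\in\Uad$, let $c_u:=K/V$ be the mean dose in the tumor. Writing $h=h(\varphi)$ and using convexity of the square, we find
\[
\int_\Omega u^2\dx=c_u^2V+\int_\Omega h(u-c_u)^2+(1-h)u^2\dx\ge c_u^2V+\norm{u-c_uh}_{L^2}^2.
\]
By \eqref{lower} and \eqref{uniform}, both $M$ and $V$ are at least $V^\flat_{c_u}-C\omega$. By \eqref{close}, $\frac12\int_\Omega|1+\varphi|^2\dx=2M+O(\omega)$. Therefore
\begin{equation}\label{costlower}
J_r(u,\tau)\ge j^\flat(c_u,\tau)+\frac{\beta_u}{2}\norm{u-c_uh(\varphi)}_{L^2(Q)}^2-C\omega.
\end{equation}

\paragraph{Upper bound for the cost.} Let $c$ be a dose. By \eqref{ctsdep}, some iterate of the map $u\mapsto c\,h(\varphi)$ is a contraction of $\Uad\subset L^2(Q)$. Hence there is a unique control with
\begin{equation}\label{feedback}
u=c\,h(\varphi).
\end{equation}
It satisfies $|K-cV|+|\int_\Omega u^2\dx-c^2V|\le C\omega$ by \eqref{close}. Thus \eqref{upper} gives $J_r(u,\tau)\le j^\sharp(c,\tau)+C\omega$, and \eqref{costbounds} follows. \qed

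\section{Large domains}\label{sec:large}

In this section \eqref{regime} holds, so that $\omega_n\to0$.

\subsection{Sets of almost minimal perimeter}

A partition of unity, local flattening of $\pd\widehat\Omega$ and the sharp inequality in $\R^3_+$ show, after scaling, that for every $\eta>0$ and $z\in BV(\Omega_n)$,
\begin{equation}\label{sobolev}
\norm z_{L^{3/2}(\Omega_n)}\le(\kappa^{-1}+\eta)|\mathrm Dz|(\Omega_n)+C_\eta L_n^{-1}\norm z_{L^1(\Omega_n)}.
\end{equation}
Taking $z=\one_F$, we see that there are admissible pairs $(\theta_n,\rho_n)$ for $\Omega_n$ with $\theta_n\to\frac12$ and $\rho_n\to\infty$. We fix such pairs. The next lemma is a concentration-compactness argument in the manner of \cite{Lions}.

\begin{lemma}\label{lem:cc}
There is $\delta_0>0$ with the following property. Let $F_n\subset\Omega_n$ satisfy
\[
|F_n|\to m\in[m_-,m_+],\qquad\limsup_n\Per(F_n;\Omega_n)\le\kappa m^{2/3}+\delta,\qquad0\le\delta\le\delta_0.
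\]
Then, for a subsequence and after rigid motions, $0\in\pd\Omega_n$ with inner normal $e_3$, and $\one_{F_n}\to\one_F$ in $L^1_{\mathrm{loc}}(\R^3)$ for a set $F\subset\R^3_+$ with $|F|\ge m-C\delta$. If $\delta=0$, there are $y_n\in\pd\Omega_n$ with $\norm{\one_{F_n}-\one_{\Ball_R(y_n)}}_{L^1(\Omega_n)}\to0$, where $|\Ball_R^+|=m$.
\end{lemma}

\begin{proof}
Cover $\R^3$ by a grid of unit cubes $O_i$, apply \eqref{sobolev} to $\one_{F_n}$ times a cutoff function for $O_i$, and sum over $i$. This gives $\sum_i|F_n\cap O_i|^{2/3}\le C$. Hence some cube contains a part of $F_n$ of measure at least $m_0$, where $m_0\in(0,m_-/2]$ is independent of $n$ and of $\delta\le1$.

We pass to a subsequence and apply rigid motions that keep this cube at a bounded distance from the origin. Then $\Omega_n$ converges locally to $\Omega_\infty=\R^3$ or, with the stated normalization, to $\Omega_\infty=\R^3_+$. Moreover, $F_n$ converges locally to a set $F\subset\Omega_\infty$ with $m_0\le|F|\le m$.

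For $R>0$, the coarea formula provides radii $R_n\in(R,R+1)$ with
\[
\Per(F_n;\Omega_n)\ge\Per(F_n;\Omega_n\cap\Ball_R)+\Per(F_n\setminus\Ball_{R_n};\Omega_n)-|F_n\cap\Ball_{R+1}\setminus\Ball_R|.
\]
We apply \eqref{admissible} to $F_n\setminus\Ball_{R_n}$, and let first $n\to\infty$ and then $R\to\infty$. With $y:=m-|F|$ we obtain
\begin{equation}\label{split}
\Per(F;\Omega_\infty)+\kappa y^{2/3}\le\kappa m^{2/3}+\delta.
\end{equation}
The function $y\mapsto(m-y)^{2/3}+y^{2/3}-m^{2/3}$ is concave, vanishes at $0$ and is positive at $m-m_0$. It is therefore at least $y/C$ on $[0,m-m_0]$. Since $\Per(F;\Omega_\infty)\ge\kappa|F|^{2/3}$, we get $y\le C\delta$.

If $\Omega_\infty=\R^3$, then $\Per(F;\R^3)\ge2^{1/3}\kappa|F|^{2/3}$, which contradicts \eqref{split} for small $\delta_0$. If $\delta=0$, then $|F|=m$, so the convergence holds in $L^1(\R^3)$. By \eqref{split}, $F$ is then a half-ball centered on $\pd\R^3_+$.
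\end{proof}

\subsection{Passing to the limit in the lower bound}

\begin{lemma}\label{lem:limit}
Let $\Omega_\infty$ be $\R^3$ or $\R^3_+$, and let $O_n\subset\Omega_\infty$ be balls that eventually contain each compact subset of $\Omega_\infty$. Suppose that $h_n:O_n\times(0,T)\to[0,1]$, extended by zero, converges to $h_\infty$ in $L^1(\Omega_\infty\times(0,T))$. Let $w_n$ solve the Neumann problem
\[
\pd_tw_n-\Delta w_n+\BB w_n=\CC h_n(1-w_n)\quad\text{in }O_n\times(0,T),\qquad w_n(0)=0,
\]
and let $w_\infty$ solve the corresponding problem in $\Omega_\infty$. Then $h_n(1-w_n)\rightharpoonup h_\infty(1-w_\infty)$ weakly in $L^1$. For every $t$, we have $w_n(t)\rightharpoonup w_\infty(t)$ weakly in $L^2$ and $\int w_n(t)\dx\to\int w_\infty(t)\dx$.
\end{lemma}

\begin{proof}
We have $0\le w_n\le1$, and the right-hand sides are bounded in $L^2$. Hence $w_n$, $\nabla w_n$ and $\pd_tw_n$, extended by zero, are bounded in $L^2$. Since $h_n$ converges strongly, we can pass to the limit in $h_nw_n$ and in the weak formulation with test functions from $C_c^\infty(\R^3\times(0,T))$. By uniqueness, the limit is $w_\infty$. The last assertion follows from $\int w_n(t)\dx=\CC\int_0^te^{-\BB(t-t')}\int h_n(1-w_n)\dx\dt'$.
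\end{proof}

Let $c_n$ be doses converging weakly* to $c$, and consider \eqref{spheroid} with data $(\theta_n,\rho_n,c_n)$. The sizes are uniformly Lipschitz, so a subsequence converges uniformly. By Lemma \ref{lem:limit} the limit solves the hemisphere model, and uniqueness gives
\begin{equation}\label{modellimit}
V^\flat_{c_n,n}\to V_c^\Hem\text{ uniformly},\qquad Y^\flat_n\to Y^\Hem\text{ pointwise}.
\end{equation}
If also $\tau_n\to\tau$, then weak lower semicontinuity gives
\begin{equation}\label{lsc}
\liminf_nj^\flat_n(c_n,\tau_n)\ge j^\Hem(c,\tau).
\end{equation}
Since $V_1^\Hem$ is continuous, $\TT^\Hem(\ell+\eta)\to\TT^\Hem(\ell)$ as $\eta\downarrow0$. Theorem \ref{thm:large}(i) now follows from Theorem \ref{thm:thin}.

\subsection{The case of equality}

We prove Theorem \ref{thm:large}(ii). It suffices to argue along subsequences. We take $c\equiv1$ and write $V^\Hem:=V_1^\Hem$ and $h_n:=h(\varphi_n)$.

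By \eqref{uniform} and \eqref{balances}, the functions $M_n$ and $D_n$ are uniformly Lipschitz. Also, $\pd_tw_n$ is bounded in $L^2(Q_n)$, because $h_n$ is. Hence $Y_n=D_n-\int_0^sw_n^*\dd s'$ is equicontinuous on bounded sets. We may assume that $M_n$ and $V_n$ converge uniformly to a function $M$, and that $Y_n\to Y$ locally uniformly. By part (i), Lemma \ref{lem:nutrient} and \eqref{modellimit},
\[
M\ge V^\Hem,\qquad Z:=Y-Y^\Hem\ge0.
\]

\paragraph{The dose.} Let $\tilde N:=M-V^\Hem-\lambda Z(0,\cdot)$. By \eqref{N},
\[
e^{a_1t}\tilde N(t)=\lim_n\int_0^te^{a_1t'}\Big(\lambda(\BB-a_1)Z(0,t')+\frac\alpha2(V_n-K_n)\Big)\dt',
\]
and both terms in the integrand are nonnegative. Thus $M(t_0)=V^\Hem(t_0)$ forces $Z(0,t_0)=0$, $\tilde N=0$ on $[0,t_0]$, and $\int_0^{t_0}(V_n-K_n)\dt\to0$. The last statement is the assertion about $u_n$.

\paragraph{The nutrient profile.} For large $n$ we have $V_n<\theta_n|\Ball_{\rho_n}|$. Set
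\[
b_n:=\int_{\Omega_n}h_n\sigma_n\dx-U[Y_n](0,V_n)\ge0.
\]
By \eqref{balances}, $D_n'+(\BB+\CC)D_n=\CC(V_n+Y_n(V_n)+b_n)$. The hemisphere model satisfies the same equation without $b_n$. The map $z\mapsto z+Y(z)$ is nondecreasing and $M\ge V^\Hem$, so
\[
0=e^{(\BB+\CC)t_0}Z(0,t_0)\ge\CC\limsup_n\int_0^{t_0}Z(V^\Hem(t),t)+b_n(t)\dt.
\]
Hence $Z(V^\Hem(t),t)=0$ on $[0,t_0]$, and $b_n\to0$ in $L^1(0,t_0)$.

Fix $s$. The touching argument from Lemma \ref{lem:nutrient} shows that, for a.e.\ $t$, we have $\pd_tY_n(s,t)=\int_{\Omega_n\setminus G}\pd_tw_n\dx$ with $G$ a top set of measure $s$. Lemma \ref{lem:talenti} then gives
\begin{equation}\label{slack}
0\le\varrho_n:=\Phi_n-I_n^2\pd_s^2Y_n\le\pd_tY_n-I_n^2\pd_s^2Y_n+\BB Y_n-\CC\,U[Y_n](s,V_n)
\end{equation}
almost everywhere and in distributions. We pass to the limit and subtract \eqref{Yflat}. Since $U[Y](s,M)-U[Y^\Hem](s,V^\Hem)\ge-Z$, this yields
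\[
\pd_tZ-\kappa^2s^{4/3}\pd_s^2Z+(\BB+\CC)Z\ge0\quad\text{in }(0,\infty)\times(0,T).
\]
The function $Z$ is continuous, nonnegative and Lipschitz in $s$, and it vanishes at an interior point at each time up to $t_0$. By the strong maximum principle for weak supersolutions \cite[Chapter VI]{Lieberman}, $Z=0$ for $t\le t_0$. As $\tilde N=0$, we also get $M=V^\Hem$ on $[0,t_0]$. The right-hand side of \eqref{slack} therefore tends to zero in distributions, and
\[
\varrho_n\to0\quad\text{in }L^1_{\mathrm{loc}}((0,\infty)\times(0,t_0)).
\]

The functions $Y_n$ are convex in $s$, so their derivatives converge: $w_n^*(\cdot,t)\to-\pd_sY^\Hem(\cdot,t)$ locally uniformly in $(0,\infty)$ for $t\le t_0$. In particular, $w^\Hem(t)$ is radially nonincreasing. It is strictly decreasing for $0<t\le t_0$. Indeed,
\[
w^\Hem(t)=\CC\int_0^te^{(t-t')(\Delta-\BB-\CC)}\max\{\one_{\Ball_{R(t')}},w^\Hem(t')\}\dt',
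\]
and the heat flow of a nonconstant radially nonincreasing function is strictly decreasing in $|x|$.

\paragraph{The shape.} Along a subsequence, a.e.\ $t\in(0,t_0)$ satisfies $b_n(t)\to0$ and $\varrho_n(\cdot,t)\to0$ in $L^1_{\mathrm{loc}}(0,\infty)$. Fix such a time, put $m:=V^\Hem(t)$, and let $0<\eta<m$. Let $G_n$ be a top set of measure $V_n$, and $k_n:=w_n^*(V_n)$. Then
\[
b_n=\int_{\Omega_n}(h_n-\one_{G_n})(k_n-w_n)\dx=\int_{\Omega_n}|h_n-\one_{G_n}|\,|w_n-k_n|\dx.
\]
The limit of $w_n^*$ is strictly decreasing. So, for large $n$, $|w_n-k_n|$ is bounded away from zero outside a set of measure $2\eta$. As $\eta$ is arbitrary, $\norm{h_n-\one_{G_n}}_{L^1}\to0$.

Next, let $\iota_n\ge1$ be the infimum of $\Per(F;\Omega_n)/I_n(|F|)$ over the sets $F=\{w_n>k\}$ with $\big||F|-m\big|<\eta$. By Lemma \ref{lem:talenti}(b),
\[
(\iota_n^2-1)\,I_n(m-\eta)^2\big(w_n^*(m-\eta)-w_n^*(m+\eta)\big)\le\int_{m-\eta}^{m+\eta}\varrho_n\dd s\to0,
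\]
so $\iota_n\to1$. A diagonal argument gives superlevel sets $F_n$ with $|F_n|\to m$ and $\Per(F_n;\Omega_n)\to\kappa m^{2/3}$. One of the sets $F_n$, $G_n$ contains the other, so their symmetric difference has measure tending to zero. Lemma \ref{lem:cc}, applied to arbitrary subsequences, now shows that
\[
\inf_{y\in\pd\Omega_n}\norm{h_n(t)-\one_{\Ball_{R(t)}(y)}}_{L^1(\Omega_n)}\to0.
\]
Dominated convergence completes the proof of Theorem \ref{thm:large}. \qed

\section{Optimal treatment of a hemispherical tumor}\label{sec:hemi}

We work under the hypotheses of Theorem \ref{thm:hemi}. The main point is that the tumor remains a hemisphere. We show this by controlling the excess of its energy over $\kappa M^{2/3}$.

\subsection{The chemical potential of an almost hemispherical tumor}

Lemma \ref{lem:cc} applies to phase fields in the following way. Let $\phi_n$ be functions on $\Omega_n$ with $\int\psi_n\dx\to m\in[m_-,m_+]$ and $\limsup_n E(\phi_n)\le\kappa m^{2/3}+\delta$. For $|k|<1$ put $P_n(k):=\Per(\{\phi_n>k\};\Omega_n)$. The coarea formula and the argument for \eqref{close} give
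\begin{equation}\label{levels}
\int_{-1}^1gP_n\dd k\le c_\Psi E(\phi_n),\qquad\norm{\psi_n-\one_{\{\phi_n>k\}}}_{L^1}\le\frac{C\omega_n}{1-|k|}.
\end{equation}
We can thus choose $k_n$ with $1-|k_n|\ge\omega_n^{1/2}$ and $P_n(k_n)\le E(\phi_n)+o(1)$. Taking $F_n=\{\phi_n>k_n\}$, we obtain the conclusions of Lemma \ref{lem:cc} with $\psi_n$ in place of $\one_{F_n}$.

\begin{lemma}\label{lem:multiplier}
There are $\delta_1,C_1>0$ and $\eta_1\in(0,\frac12)$ such that, for each $\eta\in(0,\eta_1)$, there is $\Lambda>0$ with the following property. Let $n\ge\Lambda$, and let $\phi\in H^3(\Omega_n)$ satisfy $\pd_\nu\phi=0$,
\[
m:=\int_{\Omega_n}\psi\dx\in[m_-,m_+],\qquad\delta:=E(\phi)-\kappa m^{2/3}\in[0,\delta_1].
\]
Then
\begin{equation}\label{multiplier}
\big|\bar f-\tfrac23\kappa m^{-1/3}\big|\le C_1\big(\delta\log\tfrac1\eta+\eta\big)+\Lambda\norm{\nabla f}_{L^2}.
\end{equation}
\end{lemma}

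\begin{proof}
We take $\delta_1\le\delta_0$. Fix $\eta$, and suppose that along a subsequence there are $\phi_n$ violating \eqref{multiplier} with constants $\Lambda_n\to\infty$. We may assume that $m_n\to m$ and $\delta_n\to\delta$. After rotating the balls $\Omega_n$ about their centers, we may also assume that $\psi_n\to\one_F$ in $L^1_{\mathrm{loc}}$ with $m-C\delta\le|F|\le m$. Put $P_*:=\kappa m^{2/3}$. The constants in the $O$-terms below depend neither on $\eta$ nor on the sequence.

\textbf{First estimate.} Choose $R$ with $|F\setminus\Ball_R|\le\eta$ and $\Per(F;\Ball_R^+)\ge\kappa|F|^{2/3}-\eta$. Since $|\nabla\chi_n|\le e(\phi_n)$, lower semicontinuity of the total variation gives
\[
\limsup_n\int_{\Omega_n\setminus\Ball_R}e(\phi_n)\dx\le C\delta+\eta.
\]
Fix $\zeta\in C_c^\infty(\Ball_2)$ with $\zeta=1$ on $\Ball_1$, and set
\[
\xi_n(x):=\zeta(x/R)\Big(x-\frac{2x_3x-|x|^2e_3}{2l_n}\Big).
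\]
This field is tangent to $\pd\Omega_n=\{|x|^2=2l_nx_3\}$. Moreover, $\nabla\xi_n\to\mathrm{Id}$ uniformly on $\Ball_R$, and $|\nabla\xi_n|\le C$ for large $n$. With
\[
p:=\eps_n^{1/2}|\nabla\phi_n|,\qquad q:=\eps_n^{-1/2}g(\phi_n),
\]
the trace of $\mathbf T_n$ is $2e(\phi_n)-(p^2-q^2)/(2c_\Psi)$. Hence
\begin{equation}\label{dilation}
\begin{aligned}
\int_{\Omega_n}\psi_n\Div\xi_n\dx&=3m+O(\delta+\eta)+o(1),\\
\int_{\Omega_n}\mathbf T_n:\nabla\xi_n\dx&=2P_*-\frac1{2c_\Psi}\int_{\Omega_n}(p^2-q^2)\dx+O(\delta+\eta)+o(1).
\end{aligned}
\end{equation}
For small $\delta_1$ and $\eta_1$, the first integral is eventually at least $m$. Then \eqref{stress} gives $|\bar f_n|\le C_R(1+\norm{\nabla f_n}_{L^2})$. As \eqref{multiplier} fails with $\Lambda_n\to\infty$, we conclude that $\norm{\nabla f_n}_{L^2}\to0$ and that $\bar f_n$ is bounded.

\textbf{Second estimate.} By the coarea formula,
\[
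c_\Psi(E(\phi_n)-P_*)=\frac12\int_{\{|\phi_n|<1\}}(p-q)^2\dx+\frac12\int_{\{|\phi_n|\ge1\}}(p^2+q^2)\dx+\int_{-1}^1g\,(P_n-P_*)\dd k.
\]
By \eqref{levels} and \eqref{admissible}, $\liminf_nP_n(k)\ge P_*$ for each $k\in(-1,1)$. Thus $(P_*-P_n)^+\to0$ in $L^1(-1,1)$, and
\begin{equation}\label{excess}
\int_{\{|\phi_n|<1\}}(p-q)^2\dx+\int_{\{|\phi_n|\ge1\}}(p^2+q^2)\dx+\int_{-1}^1g\,|P_n-P_*|\dd k\le C\delta+o(1).
\end{equation}
Writing $p^2+q^2=(p-q)^2+2g(\phi_n)|\nabla\phi_n|$, we deduce
\begin{equation}\label{tail}
\int_{\{|\phi_n|\ge1-\eta\}}(p^2+q^2)\dx\le C(\delta+\eta)+o(1).
\end{equation}

\textbf{Third estimate.} Let $\vartheta(k):=\int_0^kg^{-1}\one_{(-1+\eta,1-\eta)}\dd s$, so that $|\vartheta|\le C\log\frac1\eta$. We test the definition of $f_n$ with $(g\vartheta\one_{(-1,1)})(\phi_n)$, which is a Lipschitz function of $\phi_n$. The term containing $f_n$ tends to zero, because $\norm{f_n}_{L^2}\le C_R|\Omega_n|^{1/2}$ and $\norm{g(\phi_n)}_{L^2}\le C\eps_n^{1/2}$. Using $\Psi'=gg'$, and evaluating $g$ and $\vartheta$ at $\phi_n$, we obtain
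\begin{align*}
o(1)&=\int_{\{|\phi_n|<1\}}g\vartheta'p^2+g'\vartheta\,(p^2+q^2)\dx\\
&=\int_{\{|\phi_n|<1-\eta\}}p(p-q)\dx+\int_{\{|\phi_n|<1\}}g'\vartheta\,(p-q)^2\dx+\int_{-1}^1(g^2\vartheta)'P_n\dd k.
\end{align*}
In the last integral we may replace $P_n$ by $P_n-P_*$, since $g(\pm1)=0$. Moreover, $|(g^2\vartheta)'|\le Cg\log\frac1\eta$. By \eqref{excess}, the last two terms are therefore $O(\delta\log\frac1\eta)+o(1)$, and so is the first. With $p^2-q^2=2p(p-q)-(p-q)^2$ and \eqref{tail}, this gives
\[
\int_{\Omega_n}(p^2-q^2)\dx=O\big(\delta\log\tfrac1\eta+\eta\big)+o(1).
\]
Inserting this into \eqref{dilation} and \eqref{stress} yields $\limsup_n|\bar f_n-2P_*/(3m)|\le C(\delta\log\frac1\eta+\eta)$. For $C_1:=2C$ this contradicts the choice of $\phi_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hemi}}

\paragraph{The energy excess.} For arbitrary admissible controls, let $\delta_n(t):=E(\varphi_n(t))-\kappa M_n(t)^{2/3}$. By \eqref{energy},
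\[
\delta_n'+\frac{c_\Psi\gamma_n}{4}\norm{\nabla f_n}_{L^2}^2=\int_{\Omega_n}S_n(f_n-\bar f_n)\dx+\big(\bar f_n-\tfrac23\kappa M_n^{-1/3}\big)M_n'.
\]
We use \eqref{uniform}, Lemma \ref{lem:multiplier} and Young's inequality. For large $n$, and a.e.\ $t$ with $0<\delta_n(t)\le\delta_1$, they give
\[
\delta_n'\le C_2\big(\delta_n\log\tfrac1\eta+\eta\big)+C_\eta/\gamma_n,
\]
where $C_2$ is independent of $\eta$. Suppose that $\delta_n^+(t_1)\to0$. By Gronwall's inequality, $\delta_n^+\le\eta^{1/2}+o(1)$ on $[t_1,t_1+\frac1{2C_2}]\cap[0,T]$, provided that $\eta^{1/2}<\delta_1$. We let $\eta\to0$ and repeat the argument finitely many times, starting from \eqref{prepared}. This proves
\[
\sup_{[0,T]}\delta_n^+\to0.
\]
Define $R_n(t)$ by $|\Ball^+_{R_n(t)}|=M_n(t)$. Lemma \ref{lem:cc}, applied along arbitrary sequences of times, provides points $y_n(t)\in\pd\Omega_n$ with
\begin{equation}\label{round}
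\sup_{t\in[0,T]}\norm{\psi_n(t)-\one_{\Ball_{R_n(t)}(y_n(t))}}_{L^1(\Omega_n)}\to0.
\end{equation}

\paragraph{Identification of the limit.} Let $c$ be a dose, and let $u_n$ be either $c$ or the control \eqref{feedback}. By uniqueness, $\varphi_n(t)$ is invariant under rotations about the $x_3$-axis. Hence, in \eqref{round}, we may take $y_n(t)$ to be one of the poles $0$ and $2l_ne_3$.

The integral of $\psi_n(t)$ over $\Omega_n\cap\{x_3<l_n\}$ is continuous in $t$. It is close to $M_n(t)\ge m_-$ for the first pole and close to $0$ for the second. By \eqref{prepared}, we thus have $y_n(t)=0$ for all $t$ when $n$ is large.

Along a subsequence, $M_n\to M$ uniformly. By \eqref{round} and \eqref{close}, $h(\varphi_n)\to\one_{\Ball^+_{R(t)}}$ in $L^1(\R^3_+\times(0,T))$, where $|\Ball^+_{R(t)}|=M(t)$, and $K_n\to cM$. Lemma \ref{lem:limit} allows us to pass to the limit in \eqref{balances}. After even reflection in $\pd\R^3_+$, the limit solves \eqref{spheroid} with $(\theta,\rho)=(\frac12,\infty)$. Therefore
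\begin{equation}\label{attained}
M_n\to V_c^\Hem\quad\text{uniformly on }[0,T].
\end{equation}
For $c\equiv1$ this gives $\limsup_n\TT_n(\ell)\le\TT^\Hem(\ell-\eta)$ for every $\eta>0$. Together with Theorem \ref{thm:large}(i), this proves part (i).

\paragraph{Convergence of minimizers.} For the controls \eqref{feedback}, the limit \eqref{attained} and \eqref{close} give $J_{r,n}(u_n,\tau)\to j^\Hem(c,\tau)$. Since $c$ and $\tau$ are arbitrary, Theorem \ref{thm:large}(i) implies that $\min J_{r,n}\to\inf j^\Hem$.

Now let $(u_n,\tau_n)$ be minimizers, and set $c_n:=c_{u_n}$. Along a subsequence, $\tau_n\to\tau_*$ and $c_n\to c_*$ weakly*. By \eqref{costlower} and \eqref{lsc}, the pair $(c_*,\tau_*)$ minimizes $j^\Hem$, and
\[
\norm{u_n-c_nh(\varphi_n)}_{L^2(Q_n)}\to0,\qquad j_n^\flat(c_n,\tau_n)\to j^\Hem(c_*,\tau_*).
\]
By \eqref{modellimit}, the second limit implies $\int_0^Tc_n^2V^\Hem_{c_*}\dt\to\int_0^Tc_*^2V^\Hem_{c_*}\dt$. As $V^\Hem_{c_*}$ is bounded away from zero, $c_n\to c_*$ strongly in $L^2(0,T)$. Finally, $h(\varphi_n)$ is bounded in $L^\infty(0,T;L^2)$, so $\norm{u_n-c_*h(\varphi_n)}_{L^2(Q_n)}\to0$. This proves part (ii). \qed

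\end{document}
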